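# On the non-outlier eigenvectors of sample covariance matrices with arbitrary population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M\times M$ sample covariance matrices $Q=N^{-1}TXX^*T^*$, where $X$ has independent real standardized entries with bounded moments and at most $N^C$ rows. The population covariance matrix $\Sigma=TT^*$ is any positive definite matrix. To each energy we attach a deterministic *depth*, which for $\Sigma=I$ is comparable to the number of eigenvalues between that energy and the nearest spectral edge. At depth at least $N^\tau$, we prove that every squared generalized component $\langle w,\xi_a\rangle^2$ of the corresponding eigenvector is asymptotically chi-squared, with an explicit variance and a polynomial rate. Under the same condition we obtain large deviation bounds for $\langle\xi_a,A\xi_a\rangle$. For the spiked model, this extends the eigenvector law of Bloemendal, Knowles, Yau and Yin from the neighbourhood of the edge to the whole bulk. Critical spikes and a growing number of spikes are allowed, provided the number of eigenvalues separating $\xi_a$ from the edges exceeds the number of spikes by a power of $N$.

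## 1. Introduction

Principal component analysis uses the eigenvectors of a sample covariance matrix $Q$ to learn about the population covariance matrix $\Sigma=\mathbb EQ$. In high dimension most sample eigenvectors are far from every population eigenvector, but they are biased towards some of them. This paper determines the law of an individual sample eigenvector away from the spectral edges, for non-Gaussian data and with no structural assumption on $\Sigma$.

**1.1. Definition of the model.** Let $M\le M'\le N^{C_0}$. Let $X$ be an $M'\times N$ matrix with independent real entries satisfying
$$\mathbb EX_{i\nu}=0,\qquad \mathbb EX_{i\nu}^2=1,\qquad \mathbb E|X_{i\nu}|^p\le C_p\quad(p\in\mathbb N).\tag{1.1}$$
Let $T$ be a deterministic real $M\times M'$ matrix of rank $M$, and set
$$Q=\frac1N\,TXX^*T^*,\qquad \Sigma=TT^*,\qquad \phi=\frac MN,\qquad K=M\wedge N.$$
We write $\sigma_1\ge\dots\ge\sigma_M>0$ for the eigenvalues of $\Sigma$, and $w_i$ for the coordinates of $w\in\mathbb R^M$ in an associated orthonormal eigenbasis. The eigenvalues of $Q$ are $\mu_1\ge\dots\ge\mu_M$, with unit eigenvectors $\xi_1,\dots,\xi_M$.

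The deformed Marchenko–Pastur law is defined through
$$f(m)=-\frac1m+\frac1N\sum_i\frac{\sigma_i}{1+m\sigma_i}.$$
We use the following facts from [12, 15]. For $z\in\mathbb C_+$, the equation $f(m)=z$ has a unique solution $m(z)\in\mathbb C_+$. It is the Stieltjes transform of a probability measure $\varrho$ on $[0,\infty)$, which has mean $N^{-1}\operatorname{tr}\Sigma$ and gives mass $K/N$ to $(0,\infty)$. The function $m$ extends continuously to $E>0$, where $\varrho$ has density $\pi^{-1}\operatorname{Im}m(E)$. Since $f$ is an open map, any solution of $f(m)=E$ in $\mathbb C_+$ equals $m(E)$.

**1.2. Sketch of the behaviour of the eigenvectors.** For $E>0$ with $m=m(E)\in\mathbb C_+$, define
$$\Gamma(E)=\frac{\Sigma}{NE\,|1+m\Sigma|^2},\qquad \mathfrak n(E)=N(\operatorname{Im}m)^2\,|f'(m)|.\tag{1.2}$$
If $m(E)$ is real, put $\mathfrak n(E)=0$. The matrix $\Gamma$ has trace one. Ledoit and Péché [9] found it as the average of $\xi_a\xi_a^*$ over many eigenvalues near $E$.

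We call $\mathfrak n(E)$ the *depth* of $E$. Informally, it counts the eigenvalues in the interval around $E$ on which $m$ varies by less than $\operatorname{Im}m$. When the depth is large, one expects each eigenvector at energy $E$ to resemble a Gaussian vector with covariance $\Gamma(E)$. Some such condition is needed: for an isolated outlier, the squared overlap with the spike concentrates around a constant [3, Theorem 2.11].

**1.3. Summary of related results.** Write $\sigma_i=1+\phi^{1/2}d_i$ and $\alpha_+=\min_i|d_i-1|$. Bloemendal, Knowles, Yau and Yin [3] study the case where $\log M\asymp\log N$ and both $M'-M$ and the rank of $\Sigma-I$ are bounded. Their Theorem 2.20 states that, uniformly in $w\ne0$ and in non-outlier indices $a\le K^{1-\tau}\alpha_+^3$,
$$\langle w,\xi_a\rangle^2\Big/\sum_i\frac{\sigma_iw_i^2}{M(d_i-1)^2}\ \longrightarrow\ \chi_1^2\quad\text{in distribution}.\tag{1.3}$$
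This covers a vanishing fraction of the eigenvectors, and none of them if a spike is critical.

For $\Sigma=I$, Bourgade and Yau [4] reached the bulk using the eigenvector moment flow; Benigni [2] treated deformed Wigner matrices. The closest work on general $\Sigma$ is that of Ding, Li and Yang [7], who prove joint Gaussian limits for non-outlier eigenvectors, including those at the edges. They assume that $M\asymp N$ with $\phi$ separated from $1$, and that the entries are i.i.d. with vanishing third moment. They also assume that $\Sigma$ and $\Sigma^{-1}$ are bounded, that the edges and bulk components of $\varrho$ are regular, and that there are boundedly many spikes, all separated from the transition.

For $M\asymp N$ and regular bounded $\Sigma$, Lin and Pan [10] estimate $\langle\xi_a,A\xi_b\rangle$ in terms of $\|A\|$. Nykyforchyn [14] obtains a complex analogue of their bulk estimate in terms of the Hilbert–Schmidt norm.

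**1.4. Overview of results.** Theorem 2.2 gives the law of $\langle w,\xi_a\rangle^2$ whenever the depth is at least $N^\tau$. Nothing else is required of the rank of $\Sigma-I$, the norm or condition number of $\Sigma$, or the shape of $\varrho$. The ratio $\phi$ may tend to $0$, $1$ or $\infty$, and the third moments need not vanish. Theorem 2.3 is the accompanying large deviation bound. Both theorems concern one eigenvector at a time. They do not cover depth $N^{o(1)}$, where [3, 7] remain the available results.

The proof of Theorem 2.2 does not use the eigenvector moment flow. We replace a small number of samples by Gaussian ones, which changes the law of $\xi_a$ very little. After conjugation by $\Sigma^{-1/2}$ at a fixed energy, the new matrix is invariant in law under sign changes in the eigenbasis determined by the other samples. A generalized component thus becomes a sum with independent random signs. Its conditional variance is a quadratic form in the eigenvector, which we control with a two-resolvent estimate.

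Several tools come from earlier work. Adding the samples one at a time goes back to Marchenko and Pastur [12]. We use it as a discrete form of the method of characteristics (see [17], and [11] for covariance matrices), in place of the anisotropic local law of [8], which requires regularity. Two-resolvent bounds for quadratic forms of eigenvectors are due to [6], and were derived along characteristics in [5]. Our level repulsion argument follows the interlacing idea of Nguyen, Tao and Vu [13]. The comparison step uses the gap cutoff of Tao and Vu [16].

**Conventions.** An event has *high probability* if its complement has probability $O(N^{-D})$ for every $D$. As in [3], $Y\prec Z$ or $Y=O_\prec(Z)$ means that $|Y|\le N^\epsilon Z$ with high probability for each $\epsilon>0$. All estimates are uniform in everything except $\tau$, $C_0$ and the constants in (1.1). We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $A_{vw}=\langle v,Aw\rangle$ for real vectors $v,w$. Logarithms are principal.

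## 2. Results

**2.1. General populations.**

**Definition 2.1.** Fix $\tau>0$. An index $a$ and an energy $E>0$ form an *admissible pair* if
$$\mathfrak n(E)\ge N^\tau,\qquad |a-N\varrho((E,\infty))|\le1.$$

**Theorem 2.2 (Law of the eigenvectors).** *There is an absolute constant $c>0$ with the following property. For the model of Section 1.1 and large enough $N$, every admissible pair $(a,E)$ and every deterministic $w\in\mathbb R^M\setminus\{0\}$ satisfy*
$$\sup_{y\ge0}\Big|\mathbb P\big(\langle w,\xi_a\rangle^2\le y\,\langle w,\Gamma(E)w\rangle\big)-\mathbb P(\chi_1^2\le y)\Big|\le N^{-c\tau}.$$

If $\xi_a$ is given an independent uniform sign, the Cramér–Wold device yields joint asymptotic normality in any fixed number of directions.

**Theorem 2.3 (Large deviation bound).** *For the model of Section 1.1, let $(a,E)$ be admissible and let $A$ be deterministic, real and symmetric. With $\Gamma=\Gamma(E)$ and $\mathfrak n=\mathfrak n(E)$,*
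$$\big|\langle\xi_a,A\xi_a\rangle-\operatorname{tr}\Gamma A\big|\prec\|\Gamma^{1/2}A\Gamma^{1/2}\|_2+\mathfrak n^{-1/2}\|\Gamma^{1/2}A\Gamma^{1/2}\|_1.$$

**Remark 2.4.** The first error term is the size of the fluctuation for a Gaussian vector with covariance $\Gamma$. It dominates the second if $\operatorname{rank}A\le\mathfrak n$. The choices $A=ww^*$ and $A=\Sigma$ give, using (3.12) below,
$$\langle w,\xi_a\rangle^2\prec\Gamma_{ww},\qquad \langle\xi_a,\Sigma\xi_a\rangle=\frac{1+O_\prec(\mathfrak n^{-1/2})}{E|m(E)|^2}.$$
The second estimate is the Ledoit–Péché formula for a single eigenvector. Near a regular edge, and under their assumptions, Lin and Pan [10] have a better rate for it.

**Corollary 2.5.** *Suppose in addition that $M\le CN$ and $\sigma_1/\sigma_M\le N^C$. Then all but $O(N^{3/4+\tau})$ of the indices $a\le K$ belong to an admissible pair.*

**2.2. Spiked populations.** Let $\ell$ be the number of nonzero $d_i$. Define $\vartheta_a\in(0,\pi]$ by
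$$\frac{2M}\pi\int_0^{\vartheta_a}\frac{\sin^2\vartheta}{1+\phi+2\phi^{1/2}\cos\vartheta}\,d\vartheta=a.\tag{2.1}$$
Thus $1+\phi+2\phi^{1/2}\cos\vartheta_a$ is the classical location of the $a$-th eigenvalue when $\Sigma=I$. For deterministic $w\neq0$, define $\Theta$ by
$$\langle w,\xi_a\rangle^2=\Theta\sum_i\frac{\sigma_iw_i^2}{M\,|e^{\mathrm i\vartheta_a}-d_i|^2}.$$

**Corollary 2.6.** *Consider the model of Section 1.1 with $M\ge N^{1/C_0}$, and fix $\tau>0$.*

(i) *If $a\wedge(K-a)\ge K^\tau(\ell+1)$, then the Kolmogorov distance between $\Theta$ and $\chi_1^2$ is $O(N^{-c})$ for some $c=c(\tau,C_0)>0$. The values of the spikes are arbitrary.*

(ii) *If $\ell$ and $M'-M$ are bounded and $\alpha_+\ge K^{-1/3+\tau}$, then $\Theta\to\chi_1^2$ in distribution, uniformly in $w$ and in all non-outlier indices $a\le K-K^\tau$.*

Part (ii) contains (1.3). Its proof uses (1.3) for $a\le K^\tau$ and part (i) for the other indices.

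**Example 2.7.** Suppose that $d_1=1$ is the only spike, so that the range of (1.3) is empty. Let $w$ be the unit spike direction. For $2K^\tau\le a\le K/2$, part (i) shows that $\langle w,\xi_a\rangle^2$ is asymptotically $\sigma_1\chi_1^2/(4M\sin^2(\vartheta_a/2))$. This has order $\sigma_1M^{-1}(K/a)^{2/3}$, so the delocalization bound of [3, Theorem 2.17] is attained at the transition.

## 3. Preliminaries

Put $U=\Sigma^{-1/2}T$, so that $UU^*=I$. Let $x_1,\dots,x_N$ be the columns of $UX$, and let $\mathcal F_n=\sigma(x_1,\dots,x_n)$. For a column $x$ and a deterministic complex matrix $W$, write $[W]=x^*Wx-\operatorname{tr}W$. The standard moment bound for quadratic forms [1, Lemma B.26] gives
$$\mathbb E[W]=0,\qquad \mathbb E|[W]|^p\le C_p\|W\|_2^p.\tag{3.1}$$
In particular $|x^*Wx|\prec\|W\|_1$, and $|x^*v|\prec|v|$ for deterministic $v$.

**3.1. Adding the samples one at a time.** Let $B$ be any deterministic real symmetric matrix and let $\omega\in\mathbb C_+$. Define
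$$\Pi=(B-\omega)^{-1},\qquad b=\frac1{1+\operatorname{tr}\Pi},\qquad \theta=\frac{|\operatorname{Im}b|}{|b|},\qquad r_n=\frac{\operatorname{Im}\omega}{|\operatorname{Im}b|}-n.$$
Note that $\operatorname{Im}b=-|b|^2\operatorname{Im}\operatorname{tr}\Pi<0$. Set
$$H_n=B+\sum_{\nu\le n}x_\nu x_\nu^*,\qquad z_n=\omega+nb,\qquad \eta_n=\operatorname{Im}z_n=|\operatorname{Im}b|\,r_n,\qquad G_n=(H_n-z_n)^{-1}.$$
For a real symmetric matrix $A$, put
$$\Phi_n=\eta_n\|G_nAG_n\|_2,\qquad \Xi_n=\operatorname{Im}\operatorname{tr}G_nA,\qquad \Upsilon_n=\eta_n\operatorname{tr}G_n^2A.$$

**Proposition 3.1.** *Fix $\epsilon>0$. Let $0\le n_0\le n_1\le N$, and suppose that $r_0\le2N$ and $\mathcal N:=\theta^2r_{n_1}\ge N^\epsilon$.*

(i) *For $n\le n_1$ we have $|\operatorname{tr}G_n-\operatorname{tr}\Pi|\prec\eta_n^{-1}$ and*
$$\operatorname{tr}\log(H_n-z_n)=\operatorname{tr}\log(B-\omega)+n(b-1-\log b)+O_\prec(1).$$

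(ii) *Let $A$ be $\mathcal F_{n_0}$-measurable. Let $\bar r\in[r_{n_1},r_{n_0}]$ be deterministic and such that, with high probability,*
$$\sum_{n<n_1:\ r_n\le\bar r}|b^2\operatorname{tr}G_n^2|\le1.\tag{3.2}$$
*Set $Z=\Phi_{n_0}+|\Xi_{n_0}|+|\Upsilon_{n_0}|/(\theta\sqrt{\bar r})$. Then*
$$\Phi_{n_1}\prec Z,\qquad |\operatorname{tr}(G_{n_1}-G_{n_0})A|\prec\mathcal N^{-1/2}\big(Z+|\Upsilon_{n_0}|\big).$$

The choice $\bar r=r_{n_1}$ is always allowed, because the sum (3.2) is then empty. For $A=vw^*+wv^*$, each of $\Phi_n,|\Xi_n|,|\Upsilon_n|$ is at most $2\eta_n|G_nv||G_nw|$. Hence, for real $\mathcal F_{n_0}$-measurable $v,w$,
$$|(G_{n_1}-G_{n_0})_{vw}|\prec\mathcal N^{-1/2}\sqrt{\operatorname{Im}(G_{n_0})_{vv}\operatorname{Im}(G_{n_0})_{ww}}.\tag{3.3}$$

*Proof of Proposition 3.1.* Let $h_n=|b|/\eta_n=(\theta r_n)^{-1}$. With sums over $n<n_1$,
$$\frac1{r_n}\le h_n\le\frac1{\sqrt{\mathcal Nr_n}},\qquad \sum\frac1{r_n}\le C\log N,\qquad \sum h_n^2\le\frac C{\mathcal N},\qquad \sum\frac{h_n}{\sqrt{r_n}}\le\frac C{\sqrt{\mathcal N}}.\tag{3.4}$$
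We write $\mathcal M(y)$ for a martingale increment whose conditional $L^p$ norms are at most $C_py$. For deterministic $y_n$, Burkholder's inequality bounds the partial sums of such increments by $O_\prec((\sum y_n^2)^{1/2})$.

We also use the following consequence of summation by parts. Suppose that $y_{n+1}=c_ny_n+\varepsilon_n$, that products of consecutive $c_n$ are bounded, and that $\sum|c_n-1|\le C\log N$. Then
$$|y_n-c_{n-1}\cdots c_{n_0}y_{n_0}|\le C\log N\,\max_{j\le n}\Big|\sum_{n_0\le i<j}\varepsilon_i\Big|.\tag{3.5}$$

*(a) One step.* Put $e_n=b\operatorname{tr}(G_n-\Pi)$, and stop at the first $n$ with $|e_n|>N^{\epsilon/4}h_n$. Consider a step that starts before this time, and omit the index $n$. Let $x=x_{n+1}$ and $J=bG$. Since $\eta GG^*=\operatorname{Im}G$,
$$\|J\|\le h,\qquad \|J\|_2^2=\frac1r\,\frac{\operatorname{Im}\operatorname{tr}G}{\operatorname{Im}\operatorname{tr}\Pi}\le\frac1r+N^{\epsilon/4}h^2\le\frac2r.\tag{3.6}$$
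Set $G'=(H_n-z_{n+1})^{-1}=G(1-J)^{-1}$ and $J'=bG'$. From $b\operatorname{tr}\Pi=1-b$ we get
$$b(1+x^*G'x)=1+\gamma,\qquad \gamma=e+[J']+\operatorname{tr}JJ'=O_\prec(r^{-1/2}).$$
The Sherman–Morrison formula gives
$$D:=G_{n+1}-G_n=bG'YG',\qquad Y=1-J-\frac{xx^*}{1+\gamma}.$$
Therefore, for $\mathcal F_n$-measurable $W$ and $\widetilde W=bG'WG'$,
$$\begin{aligned}\operatorname{tr}WD&=-[\widetilde W]-\operatorname{tr}\widetilde WJ+\frac\gamma{1+\gamma}\,x^*\widetilde Wx\\&=\mathcal M(\|\widetilde W\|_2)+O_\prec\Big(r^{-1/2}\big(\|\widetilde W\|_2+|\operatorname{tr}\widetilde W|\big)\Big).\end{aligned}\tag{3.7}$$
We also note that
$$x^*J'^2x=\operatorname{tr}J^2+O_\prec(hr^{-1/2}).\tag{3.8}$$

*(b) Proof of (i).* Use the first line of (3.7) with $W=b$, together with (3.8) and $\gamma/(1+\gamma)=e+[J']+O_\prec(1/r)$. This gives
$$e_{n+1}=(1+\operatorname{tr}J^2)\,e_n+\mathcal M(hr^{-1/2})+O_\prec(h/r).$$
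Thus $e_n/h_n$ obeys a recursion with $c_n=(1-1/r)(1+\operatorname{tr}J^2)$ and $\varepsilon_n=\mathcal M(r^{-1/2})+O_\prec(1/r)$. By (3.6), $|c_n|\le1+N^{\epsilon/4}h_n^2$. Hence (3.4) and (3.5), started from $e_0=0$, give $|e_n|\prec h_n$ up to and including the stopping time. With high probability that time is therefore not reached, which proves the first claim.

The increment of $\operatorname{tr}\log(H_n-z_n)$ is
$$\operatorname{tr}\log(1-J)+\log(1+x^*G'x)=b-1-\log b+[J']+O_\prec(1/r).$$
No multiple of $2\pi\mathrm i$ occurs, since $1+x^*G'x$ and $1/b$ both have argument in $[0,\pi)$. Summing over $n$ proves the second claim.

*(c) The evolution of $\Upsilon$.* For (ii), we may assume by homogeneity that $Z=1$. Fix $\epsilon'>0$, put $\bar\Phi=N^{\epsilon'}$, and stop also at the first $n\ge n_0$ with $\Phi_n>\bar\Phi$. Let $\hat A=\eta G'AG'$ and $\check A=\eta G'AG'^*$. Both have Hilbert–Schmidt norm at most $2\bar\Phi$, and (3.6) gives
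$$\operatorname{tr}\hat A=\Upsilon+O(r^{-1/2}\bar\Phi),\qquad \operatorname{tr}\check A=\Xi+O(r^{-1/2}\bar\Phi).$$
We have
$$\eta\operatorname{tr}(G_{n+1}^2-G^2)A=\eta\operatorname{tr}(GA+AG)D+\operatorname{tr}Y\hat AYJ'^2.$$
For the first term, (3.7) applies with $\widetilde W=J\hat A+\hat AJ$, whose trace norm is $O(r^{-1/2}\bar\Phi)$. Expanding $Y$, the second term equals
$$(1+\gamma)^{-2}(x^*\hat Ax)(x^*J'^2x)+O_\prec(\bar\Phi/r).$$
Using (3.8), we obtain
$$\Upsilon_{n+1}=(1-1/r)\big(1+\operatorname{tr}J^2+O_\prec(hr^{-1/2})\big)\Upsilon_n+\mathcal M(r^{-1/2}\bar\Phi)+O_\prec(\bar\Phi/r).$$
Products of consecutive multipliers are bounded with high probability, as in (b). By (3.2), their product over the steps $j<n$ with $r_j\le\bar r$ is $O(r_n/\bar r)$. So (3.5) yields
$$|\Upsilon_n|\prec\bar\Phi+|\Upsilon_{n_0}|\min(1,r_n/\bar r),\qquad\text{where } |\Upsilon_{n_0}|\le\theta\sqrt{\bar r}.\tag{3.9}$$

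*(d) The evolution of $\operatorname{tr}GA$.* Apply (3.7) with $W=A$, so that $\widetilde W=(b/\eta)\hat A$. By (3.4) and (3.9),
$$|\operatorname{tr}(G_n-G_{n_0})A|\prec\frac{\bar\Phi}{\sqrt{\mathcal N}}+\sum_{n_0\le j<n}\frac{|\Upsilon_j|}{\theta r_j^{3/2}}\prec\frac{\bar\Phi}{\sqrt{\mathcal N}}+\frac{|\Upsilon_{n_0}|}{\theta\sqrt{\bar r}}.\tag{3.10}$$
In particular $|\Xi_n|\prec\bar\Phi$.

*(e) The evolution of $\Phi$.* Since $\Phi^2=\operatorname{tr}(A\operatorname{Im}G)^2$,
$$\Phi_{n+1}^2-\Phi_n^2=2\operatorname{Im}\operatorname{tr}\big(A(\operatorname{Im}G)AD\big)+\operatorname{tr}(A\operatorname{Im}D)^2.$$
For the first term, (3.7) applies with $\|\widetilde W\|_1\le Ch\bar\Phi^2$. The second is at most
$$h^2\big|\operatorname{tr}Y\hat AY\hat A\big|+h^2\big|\operatorname{tr}Y\check A\,\overline{Y\check A}\big|\prec h^2\big(\bar\Phi^2+|\Upsilon|^2+|\Xi|^2\big).$$
We sum over the steps, using (3.4), (3.9) and $\bar r\sum_j\min(r_j^{-2},\bar r^{-2})\le C$. The result is
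$$\Phi_n^2\prec1+\mathcal N^{-1/2}\bar\Phi^2.$$
With high probability the second stopping time is therefore not reached either. Since $\epsilon'$ is arbitrary and $\theta^2\bar r\ge\mathcal N$, this and (3.10) prove (ii). ∎

**3.2. Reduction to a fixed energy.** From now until the end of Section 5, fix an admissible pair $(a,E)$ and write $m=m(E)$. Define
$$S=NE\,\Sigma^{-1},\qquad H(t)=\sum_{\nu\le N}x_\nu x_\nu^*-(1+t)S=N\Sigma^{-1/2}\big(Q-(1+t)E\big)\Sigma^{-1/2}.$$
Let $\lambda_1(t)\ge\dots\ge\lambda_M(t)$ be the eigenvalues of $H(t)$, with unit eigenvectors $\psi_j(t)$. We omit $t$ when $t=0$. Each $\lambda_j$ is strictly decreasing in $t$. By Sylvester's law of inertia, $\lambda_a$ vanishes at $t_a=\mu_a/E-1$. We may choose $\psi_a(t_a)$ so that
$$\xi_a=S^{1/2}\psi_a(t_a)\big/\big|S^{1/2}\psi_a(t_a)\big|.\tag{3.11}$$

Take $B=-S$ and $\omega_*=NEm$ in Section 3.1. The equation $f(m)=E$ gives
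$$\Pi_*=-(S+\omega_*)^{-1},\qquad b_*=-Em,\qquad \omega_*+Nb_*=0.$$
From here on $\theta=\operatorname{Im}m/|m|$ denotes the value at $\omega_*$. We set
$$\Delta=\frac{|b_*|}\theta,\qquad s=N|b_*|^2,\qquad \beta=m^2f'(m),\qquad P=\Delta\operatorname{Im}\Pi_*=s|\Pi_*|^2.$$
Then $\Gamma=SP/s$, $\mathfrak n=N\theta^2|\beta|$ and $\mathfrak n\Delta=|\beta|\operatorname{Im}\omega_*$. The number $\Delta$ will be the scale of the eigenvalue spacing of $H$ near $0$.

The imaginary parts of $f(m)=E$ and $mf(m)=Em$ give
$$\frac1N\sum_i\frac{|m|^2\sigma_i^2}{|1+m\sigma_i|^2}=1,\qquad \frac1N\sum_i\frac{\sigma_i}{|1+m\sigma_i|^2}=E.$$
The first identity implies $|\beta|\le2$ and $|b_*|\le1+\phi^{1/2}$. Since $\beta-b_*=\frac mN\sum_i\sigma_i(1+m\sigma_i)^{-2}$, the second implies $|\beta|\le2|b_*|$. Using also $\|\Pi_*\|\le1/\operatorname{Im}\omega_*$ and $\|S\Pi_*\|\le1/\theta$, we find
$$\operatorname{tr}P=\operatorname{tr}\Gamma=1,\qquad \|P\|\le\frac{\Delta^2}s=\frac1{N\theta^2}\le\frac2{\mathfrak n},\qquad \|\Gamma\|\le\frac2{\mathfrak n},\qquad (1+|b_*|)\frac{\mathfrak n\Delta}s\le4\theta.\tag{3.12}$$
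Moreover, $\Delta$ and $s$ lie in $[N^{-C},N^C]$.

For $0\le k\le N$, $t\in\mathbb R$ and $z\in\mathbb C_+$, define
$$\delta=\delta(k,t,z)=\frac{|z+kb_*|+k|\operatorname{Im}b_*|+s|t|}{\mathfrak n\Delta}.$$
The next lemma takes the place of a regularity assumption on $\varrho$.

**Lemma 3.2.** *There is an absolute constant $c_0>0$ such that the following holds if $\delta\le c_0$. For $B=-(1+t)S$, there is an $\omega\in\mathbb C_+$ with $z_{N-k}=z$ and*
$$\Big|\frac\omega{1+t}-\omega_*\Big|\le C\delta\operatorname{Im}\omega_*,\qquad |(1+t)\Pi-\Pi_*|\le C\delta\operatorname{Im}\Pi_*,\qquad |b-b_*|\le C\delta\,|\operatorname{Im}b_*|.$$
*The middle inequality is between functions of $\Sigma$.*

*Proof.* Let $\hat\Pi(\omega)$ and $\hat b(\omega)$ be the quantities for $B=-S$, and put $\hat z(\omega)=\omega+N\hat b(\omega)$. Then $\hat z(\omega_*)=0$ and $\hat z'(\omega_*)=\beta$. The real rational function $\hat b$ maps $\mathbb C_+$ into $\mathbb C_-$ and tends to $1$ at infinity. Hence
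$$\hat b(\omega)=1+\sum_j\frac{c_j}{\omega-\omega_j},\qquad c_j>0,\quad\omega_j\in\mathbb R.$$
Put $y=\operatorname{Im}\omega_*$, $p_j=Nc_j|\omega_*-\omega_j|^{-2}$ and $\alpha_j=\arg(\omega_*-\omega_j)$. The equation $\operatorname{Im}\hat z(\omega_*)=0$ says that $\sum p_j=1$. Therefore
$$\beta=2\mathrm i\sum p_je^{-\mathrm i\alpha_j}\sin\alpha_j,\qquad \operatorname{Re}\beta=2\sum p_j\sin^2\alpha_j,\qquad y\hat z''(\omega_*)=2\sum p_je^{-3\mathrm i\alpha_j}\sin\alpha_j.$$
Since $|e^{-3\mathrm i\alpha}-e^{-\mathrm i\alpha}|=2\sin\alpha$, we get $y|\hat z''(\omega_*)|\le3|\beta|$. On the disc $|\omega-\omega_*|\le y/2$ we also have $y^2|\hat z'''|\le C\sum p_j\sin^2\alpha_j\le C|\beta|$ and $|\hat b'|\le4/N$. Thus, for $|\omega-\omega_*|=\delta'y$ with $\delta'\le1/2$,
$$\hat z(\omega)=\beta(\omega-\omega_*)+O(\delta'^2\mathfrak n\Delta),\qquad |\hat b-b_*|\le4\delta'|\operatorname{Im}b_*|,\qquad |\hat\Pi-\Pi_*|\le2\delta'\operatorname{Im}\Pi_*.$$

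Now take $B=-(1+t)S$ with the parameter $(1+t)\omega$. Then $\Pi=\hat\Pi/(1+t)$ and $b=(1+t)\hat b/(1+t\hat b)$. By (3.12), $(1+|b_*|)|t|\le4\theta\delta$. It follows that $|b-b_*|\le C(\delta+\delta')|\operatorname{Im}b_*|$ and
$$z_{N-k}-z=(1+t)\big(\hat z(\omega)+O(s|t|)\big)-kb-z=\beta(\omega-\omega_*)+O\big((\delta+\delta'^2)\mathfrak n\Delta\big).$$
Rouché's theorem on the circle $\delta'=C\delta$ gives the required zero. ∎

For this $\omega$, the parameter $\theta$ of Section 3.1 is comparable to the present one. Moreover $r_0=N(1+O(\delta))$ and $\theta^2r_n\asymp\eta_n/\Delta$.

**3.3. Local estimates.** Let $H^{[k]}(t)$ be $H(t)$ with any $k$ prescribed samples removed.

**Lemma 3.3.** *Fix $\epsilon>0$. Suppose that $\delta\le c_0$ and $\eta=\operatorname{Im}z\ge N^\epsilon\Delta$. For $G=(H^{[k]}(t)-z)^{-1}$ and deterministic real $v,w$,*
$$\Delta|\operatorname{tr}G-\operatorname{tr}\Pi_*|\prec\frac\Delta\eta+\delta,\qquad \Delta\big|\big((1+t)G-\Pi_*\big)_{vw}\big|\prec\Big(\sqrt{\Delta/\eta}+\delta\Big)\sqrt{P_{vv}P_{ww}}.$$

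*Proof.* Combine Proposition 3.1(i), (3.3) and Lemma 3.2, recalling that $\operatorname{tr}\Pi=1/b-1$. ∎

We always apply this lemma with $\delta\le N^{-c}$. Then, with high probability, $\operatorname{Im}\operatorname{tr}G\le2/\Delta$ and $\operatorname{Im}G_{vv}\le2P_{vv}/\Delta$. By the usual net argument the estimates hold simultaneously in $z$.

We shall also need simultaneity in $t$. Write $G_t=(H(t)-z)^{-1}$, with $z\in\mathrm i[\Delta,\infty)$ and $|t|\le1/2$. Since $(1+t)S=\sum x_\nu x_\nu^*-H(t)$, we have $\sup_t\|G_tS\|\le N^C$ with high probability. Moreover,
$$G_{t'}=\big(1+(t'-t)G_{t'}S\big)G_t=G_t\big(1+(t'-t)SG_{t'}\big).\tag{3.13}$$
Hence bounds on $|G_tv|$ and $\|G_tAG_t\|_2$ extend from a polynomial net to all $t$.

**Lemma 3.4 (Location).** *For $|j-a|\le1$ we have $|\lambda_j|\prec\Delta$.*

*Proof.* We first record that
$$\pi N\varrho((E,\infty))=\operatorname{Im}\Psi(m(E)),\qquad \Psi(m)=N(\mathrm i\pi-\log m-Em)+\sum_i\log(1+m\sigma_i).\tag{3.14}$$
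To see this, let $z\to E$ in the identity
$$\int\log(\lambda-z)\,\varrho(d\lambda)=-\log m(z)-zm(z)-1+\frac1N\sum_i\log(1+m(z)\sigma_i).$$
The identity holds because both sides have derivative $-m(z)$ and their difference vanishes as $z\to\mathrm i\infty$.

Let $z=x+\mathrm i\eta$ with $|x|\le\mathfrak n^{1/2}\Delta$ and $\eta=N^\epsilon\Delta$, for small $\epsilon$. Take $\omega$ from Lemma 3.2 with $k=t=0$, so that $\delta\le2\mathfrak n^{-1/2}$. The function
$$F(\omega)=\operatorname{tr}\log(-S-\omega)+N(\hat b-1-\log\hat b)$$
satisfies $F'=-\hat z'\operatorname{tr}\hat\Pi$ and $\operatorname{Im}F(\omega_*)=\operatorname{Im}\Psi(m)-\pi M$. Integrating from $\omega_*$ to $\omega$ gives
$$F(\omega)=F(\omega_*)-z\operatorname{tr}\Pi_*+O(\delta^2\mathfrak n).$$
For real $\lambda$ we have
$$\operatorname{Im}\Big(\log(\lambda-z)+\frac{\mathrm i\eta}{\lambda-z}\Big)=-\pi\mathbf 1(\lambda\le x)+O\Big(\frac{\eta^2}{|\lambda-z|^2}\Big).$$
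Sum this over the eigenvalues of $H$, and use Proposition 3.1(i) and Lemma 3.3. Since $\epsilon$ is arbitrary, we obtain
$$\#\{j:\lambda_j>x\}=a-\frac x{\pi\Delta}+O_\prec(1).$$
The claim follows on taking $x=\pm N^{\epsilon'}\Delta$ with $\epsilon'$ small. ∎

## 4. The large deviation bound

Put $t_0=\mathfrak n^{1/2}\Delta/s$ and $\mathsf G_t=(H(t)-\mathrm i\Delta)^{-1}$.

**Proposition 4.1.** *Let $A$ be deterministic, real and symmetric with $\operatorname{tr}PA=0$, and write $A_P=P^{1/2}AP^{1/2}$. Then*
$$\sup_{|t|\le t_0}\Delta^2\|\mathsf G_tA\mathsf G_t\|_2\prec\|A_P\|_2+\mathfrak n^{-1/2}\|A_P\|_1.$$

*Proof.* By (3.13) we may fix $t$. Let $0<\epsilon<\tau/4$, and choose $\omega$ by Lemma 3.2 with $k=0$ and $z=\mathrm iN^\epsilon\Delta$. We apply Proposition 3.1(ii) with $n_0=0$, $n_1=N$ and $\bar r=N^{-\epsilon}\mathfrak n/\theta^2\in[r_N,r_0]$.

To verify (3.2), suppose that $r_n\le\bar r$. On the circle $|z'-z_n|=\eta_n/2$ we have
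$$\delta(N-n,t,z')\le\frac{C\eta_n}{\mathfrak n\Delta}+\mathfrak n^{-1/2}\le CN^{-\epsilon}.$$
By Lemma 3.3, $\operatorname{tr}(H_n-z')^{-1}$ differs from a constant by $O_\prec(N^{-\epsilon}/\Delta)$ on this circle. Cauchy's estimate gives $|b^2\operatorname{tr}G_n^2|\prec N^{-\epsilon}/r_n$, which implies (3.2).

By Lemma 3.2 and $\operatorname{tr}PA=0$, the initial values satisfy
$$\Delta\Phi_0\le C\|A_P\|_2,\qquad \Delta|\Xi_0|\le C\mathfrak n^{-1/2}\|A_P\|_1,\qquad \Delta|\Upsilon_0|\le C\|A_P\|_1.$$
Hence $\Delta\Phi_N\prec\|A_P\|_2+N^{\epsilon/2}\mathfrak n^{-1/2}\|A_P\|_1$. Finally $|\mathsf G_t|\le N^\epsilon|G_N|$, and $\epsilon$ is arbitrary. ∎

*Proof of Theorem 2.3.* If $\psi$ is a unit eigenvector of $H(t)$ with eigenvalue $\lambda$, then
$$|\langle\psi,A\psi\rangle|\le(\lambda^2+\Delta^2)\,\|\mathsf G_tA\mathsf G_t\|_2.\tag{4.1}$$
Let $S_0=S/s-1$. Then $(S_0)_P=\Gamma-P$ has trace zero, so Proposition 4.1 and (3.12) give
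$$\sup_{|t|\le t_0}\Delta^2\|\mathsf G_tS_0\mathsf G_t\|_2\prec\mathfrak n^{-1/2}.\tag{4.2}$$

The function $\lambda_j$ is Lipschitz. For almost every $t$, its derivative is $-\langle\psi,S\psi\rangle$ for some associated unit eigenvector $\psi$. By (4.1) and (4.2), this derivative is $-s(1+O_\prec(N^{2\epsilon}\mathfrak n^{-1/2}))$ as long as $|\lambda_j(t)|\le N^\epsilon\Delta$ and $|t|\le t_0$. Together with Lemma 3.4, this gives
$$s|t_a|\prec\Delta,\qquad \lambda_j(t)=\lambda_j-st+O_\prec(\mathfrak n^{-1/2}\Delta)\quad(|j-a|\le1,\ |t|\le|t_a|),\tag{4.3}$$
and
$$|S^{1/2}\psi_a(t)|^2=s\big(1+O_\prec(\mathfrak n^{-1/2})\big)\quad(|t|\le|t_a|).\tag{4.4}$$

Let $A$ be as in the theorem. Put $A_0=A-\operatorname{tr}\Gamma A$ and $\widetilde A=S^{1/2}A_0S^{1/2}/s$. Then $\widetilde A_P=\Gamma^{1/2}A_0\Gamma^{1/2}$ has trace zero. By (3.11), (4.1), (4.4) and Proposition 4.1,
$$|\langle\xi_a,A_0\xi_a\rangle|\prec\|\Gamma^{1/2}A_0\Gamma^{1/2}\|_2+\mathfrak n^{-1/2}\|\Gamma^{1/2}A_0\Gamma^{1/2}\|_1.$$
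We may replace $A_0$ by $A$ on the right, since $|\operatorname{tr}\Gamma A|\le\|\Gamma^{1/2}A\Gamma^{1/2}\|_1$ and $\|\Gamma\|_2^2\le2/\mathfrak n$. ∎

## 5. The law of the eigenvectors

Scale $w$ so that $\Gamma_{ww}=1$, and put $v=s^{-1/2}S^{1/2}w$. Then $P_{vv}=1$. Set
$$L=N^{\kappa\tau},\qquad k=\lceil L/\theta^2\rceil,\qquad g=L^{-7}\Delta.$$
Every exponent $C$ in a factor $L^C$ below is absolute and independent of $\kappa$. We choose the absolute constant $\kappa>0$ so small that $L^C\mathfrak n^{-1/2}\le L^{-1}$ for each of them. By (3.12), $k\le N$.

Let $\widetilde{\mathbb P}$ and $\widetilde{\mathbb E}$ refer to the ensemble in which the last $k$ columns of $X$ are replaced by independent standard Gaussian vectors. Sections 3 and 4 apply to this ensemble, and to all ensembles obtained by replacing only some of these entries. Write $\operatorname{gap}=\min_{j\ne a}|\lambda_j-\lambda_a|$.

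The proof rests on three statements.

**Proposition 5.1 (A few Gaussian samples).** *Under $\widetilde{\mathbb P}$:*

(i) *the probability that $\operatorname{gap}\le L^{-6}\Delta$ is $O(L^{-1})$;*

(ii) *the Kolmogorov distance between $\langle v,\psi_a\rangle^2$ and $\chi_1^2$ is $O(L^{-2/5})$.*

Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Let $h:\mathbb R\to[0,1]$ be smooth with $|h^{(j)}|\le CL^j$ for $j\le3$. Define
$$V=\sum_{j\ne a}\frac{\Delta^2}{(\lambda_j-\lambda_a)^2},\qquad F=\chi\Big(\frac{\lambda_a}{L\Delta}\Big)\,\chi\Big(\frac V{L^{14}}\Big)\,h\big(\langle v,\psi_a\rangle^2\big),$$
with $F=0$ if $\lambda_a$ is not simple. Then $F$ is a smooth function of $H$. On its support, $\operatorname{gap}\ge g$ and $|\lambda_a|\le L\Delta$.

**Proposition 5.2 (Comparison).** $|\mathbb EF-\widetilde{\mathbb E}F|\le L^C\mathfrak n^{-1/2}$.

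**Lemma 5.3 (Change of energy).** *On the event $\operatorname{gap}\ge g$,*
$$|\langle v,\psi_a(t_a)\rangle|=|\langle v,\psi_a\rangle|+O_\prec(L^{-1/2}).$$

*Proof of Theorem 2.2.* If $\operatorname{gap}\ge L^{-6}\Delta$, Lemmas 3.3 and 3.4 give $V\prec L^{12}\Delta^2\|\mathsf G_0\|_2^2\prec L^{12}$. By Proposition 5.1(i), both cutoffs in $F$ therefore equal $1$ with $\widetilde{\mathbb P}$-probability $1-O(L^{-1})$. Proposition 5.2 with $h=1$ shows that their product has $\mathbb P$-expectation $1-O(L^{-1})$. In particular $\mathbb P(\operatorname{gap}<g)=O(L^{-1})$.

Next, let $h$ approximate the indicator of a half-line from above or from below on the scale $1/L$. Propositions 5.1(ii) and 5.2 show that, under $\mathbb P$, the variable $\langle v,\psi_a\rangle^2$ is within Kolmogorov distance $O(L^{-2/5})$ of $\chi_1^2$.

Finally, (3.11) and (4.4) give
$$|\langle w,\xi_a\rangle|=|\langle v,\psi_a(t_a)\rangle|\big(1+O_\prec(\mathfrak n^{-1/2})\big).$$
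By Lemma 5.3, the theorem holds with $c=\kappa/3$. ∎

**5.1. Proof of Proposition 5.1.** Let $n_0=N-k$. Let $\Lambda_j$ and $\zeta_j$ be the eigenvalues and unit eigenvectors of $H_{n_0}=\sum_{\nu\le n_0}x_\nu x_\nu^*-S$. In this subsection all coordinates refer to the basis $(\zeta_j)$. Thus
$$H=\operatorname{diag}(\Lambda_j)+YY^*,$$
where, conditionally on $\mathcal F_{n_0}$, the rows $y_j\in\mathbb R^k$ of $Y$ are independent standard Gaussian vectors.

*(a) Preparations.* Put $z_*=-kb_*$, so that $\operatorname{Im}z_*\in[L\Delta,2L\Delta]$. Define
$$q_j=\Delta\operatorname{Im}\frac1{\Lambda_j-z_*}\le\frac1L,\qquad \mathcal W=\{j:|\Lambda_j-\operatorname{Re}z_*|\le L^2\Delta\}.$$
Lemma 3.3 applies to $H_{n_0}$, with $\delta\le1/L$, at every $z'$ with $|z'-z_*|\le4L^2\Delta$ and $\operatorname{Im}z'\ge N^\epsilon\Delta$. Taking $z'=z_*$ and $z'=\operatorname{Re}z_*+\mathrm iL^2\Delta$, we get with high probability
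$$\sum_jq_j(1+v_j^2)\le C,\qquad \sum_{j\notin\mathcal W}q_j(1+v_j^2)\le\frac CL,\qquad |\mathcal W|\le CL^2.\tag{5.1}$$
Taking $\operatorname{Im}z'=L^{1/2}\Delta$ and $\operatorname{Im}z'=N^\epsilon\Delta$, we get in the same way
$$\#\{j\in\mathcal W:|\Lambda_j|\le L^{1/2}\Delta\}\le CL^{1/2},\qquad \max_{j\in\mathcal W}v_j^2\prec1.\tag{5.2}$$
Consequently
$$\max_jq_j(1+v_j^2)\prec L^{-1}.\tag{5.3}$$

Let $z=\mathrm iN^\epsilon\Delta$ with $N^\epsilon\le L^{1/4}$, and let $G=(H-z)^{-1}$. Choose $\omega$ by Lemma 3.2 so that $z_N=z$. Then $|z_{n_0}-z_*|\le2N^\epsilon\Delta$. Since the $\zeta_j$ are $\mathcal F_{n_0}$-measurable, (3.3) gives
$$\Delta\big|G_{jl}-\delta_{jl}(\Lambda_j-z_{n_0})^{-1}\big|\prec N^{-\epsilon/2}\sqrt{q_jq_l}.$$
Hence $\Delta\operatorname{Im}G_{ll}\in[q_l/2,2q_l]$ with high probability.

Let $H^{(j)}$ be $H$ with row and column $j$ removed. Its resolvent satisfies $G^{(j)}_{ll}=G_{ll}-G_{lj}^2/G_{jj}$, so $\Delta\operatorname{Im}G^{(j)}_{ll}\le3q_l$. It follows that, with high probability, every unit eigenvector $\varphi$ of $H$ or of any $H^{(j)}$ with eigenvalue in $[-N^\epsilon\Delta,N^\epsilon\Delta]$ satisfies
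$$\varphi(l)^2\le CN^\epsilon q_l\qquad\text{for all }l.\tag{5.4}$$

*(b) Level repulsion.* By (5.1), (5.2) and (5.4), each such $\varphi$ has a coordinate $l\in\mathcal W$ with
$$|\varphi(l)|\ge c/L,\qquad |\Lambda_l|\ge L^{1/2}\Delta.\tag{5.5}$$
This coordinate also satisfies $|\Lambda_l|\ge c\sqrt k\,\Delta/L$. If $\theta\ge1/(4L)$, this follows from $k\le32L^3$. Otherwise $|\operatorname{Re}z_*|\ge k\theta\Delta/2\ge2L^2\Delta$, so every $l\in\mathcal W$ has $|\Lambda_l|\ge k\theta\Delta/4\ge\sqrt k\,\Delta/4$.

Fix $a'\in\{a-1,a\}$ and suppose that $\lambda_{a'}-\lambda_{a'+1}\le L^{-6}\Delta$. By Lemma 3.4 and (5.5), there is a $j\in\mathcal W$ with $|\psi_{a'}(j)|\ge c/L$. Let $(\lambda',\varphi)$ be the $a'$-th eigenpair of $H^{(j)}$, chosen as a measurable function of $H^{(j)}$. Interlacing gives $\lambda'\in[\lambda_{a'+1},\lambda_{a'}]$. Put $u_j=\sum_{l\ne j}\varphi(l)y_l$. The two eigenvalue equations give
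$$\psi_{a'}(j)\,\langle u_j,y_j\rangle=(\lambda_{a'}-\lambda')\sum_{l\ne j}\varphi(l)\psi_{a'}(l),\qquad \langle u_j,y_l\rangle=(\lambda'-\Lambda_l)\varphi(l)\quad(l\ne j).$$
In the second equation, choose $l$ as in (5.5), and use that $\max_l|y_l|\le2\sqrt k$ with high probability. We find
$$|\langle u_j,y_j\rangle|\le CL^{-5}\Delta,\qquad |u_j|\ge cL^{-2}\Delta.$$
For fixed $j$, the row $y_j$ is independent of $u_j$ given $\mathcal F_{n_0}$. These two inequalities therefore hold together with conditional probability $O(L^{-3})$. A union bound over $j\in\mathcal W$ proves (i).

*(c) The conditional variance.* Consider the $\mathcal F_{n_0}$-measurable matrix
$$A=\sum_j(v_j^2-1)\,\zeta_j\zeta_j^*.$$
For $G^0=(H_{n_0}-z')^{-1}$ with $|z'-z_*|\le L\Delta/2$, Lemma 3.3 gives
$$\operatorname{tr}G^0A=G^0_{vv}-\operatorname{tr}G^0=(\Pi_*)_{vv}-\operatorname{tr}\Pi_*+O_\prec(L^{-1/2}/\Delta).$$
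The constant on the right is real, because $P_{vv}=\operatorname{tr}P$. Taking imaginary parts and using Cauchy's estimate, we get $\Delta(|\Xi_{n_0}|+|\Upsilon_{n_0}|)\prec L^{-1/2}$. By (5.1) and (5.3),
$$\Delta^2\Phi_{n_0}^2\le C\sum_jq_j^2(1+v_j^2)^2\prec L^{-1}.$$
Proposition 3.1(ii) with $n_1=N$ and $\bar r=r_N$ now gives $\Delta\Phi_N\prec L^{-1/2}$. We use (4.1) and Lemma 3.4 for the first bound below, and (5.3) and (5.4) for the second. Since $\epsilon$ is arbitrary,
$$\Big|\sum_jv_j^2\psi_a(j)^2-1\Big|\prec L^{-1/2},\qquad \max_j|v_j\psi_a(j)|\prec L^{-1/2}.\tag{5.6}$$

*(d) The sign symmetry.* Let $\varepsilon_j$ be independent uniform signs, independent of everything else, and put $O=\sum_j\varepsilon_j\zeta_j\zeta_j^*$. The matrix $O$ commutes with $H_{n_0}$ and preserves the conditional law of $Y$. Hence $OHO$ has the same law as $H$.

By (i), $\lambda_a$ is simple outside an event of probability $O(L^{-1})$. Up to this event, $|\langle v,\psi_a\rangle|$ therefore has the same law as
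$$\Big|\sum_j\varepsilon_j\,v_j\psi_a(j)\Big|.$$
The Berry–Esseen theorem for the signs, together with (5.6), proves (ii). ∎

**5.2. Proof of Proposition 5.2.** We replace the entries of the last $k$ columns one at a time. Fix an entry $X_{i\nu}$ of an intermediate ensemble. Let $x=x_\nu$ and let $u$ be the $i$-th column of $U$. Increasing the entry by $y$ changes $x$ to $x+yu$. Put
$$p=p_i=P_{uu}+\Delta^2|(\Pi_*)_{vu}|^2.$$
Since $UU^*=I$ and $|\Pi_*v|^2=1/s$, (3.12) gives
$$\sum_ip_i\le2,\qquad p_i\le\frac{2\Delta^2}s=\frac2{N\theta^2}\le\frac4{\mathfrak n}.\tag{5.7}$$

*(a) Resolvent bounds.* Let $z_1=\mathrm iL\Delta$ and $G^\circ=(H-xx^*-z_1)^{-1}$. By Lemma 3.3, (3.1) and (5.7), with high probability
$$|G^\circ_{uu}|\le C\sqrt{p/s},\qquad |G^\circ_{vu}|\le\frac{C\sqrt p}\Delta,\qquad \operatorname{Im}G^\circ_{uu}\le\frac{2p}\Delta,\qquad \operatorname{Im}G^\circ_{vv}+\operatorname{Im}\operatorname{tr}G^\circ\le\frac4\Delta,$$
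$$|G^\circ_{ux}|\le\frac{\sqrt p}\Delta,\qquad |G^\circ_{vx}|\le\frac1\Delta,\qquad \Big|1+G^\circ_{xx}-\frac1{b_*}\Big|\le\frac1{2\Delta}.$$
The second line in fact holds with an extra factor $L^{-1/3}$. By the first line and (5.7), it therefore remains true when $x$ is replaced by $x+yu$ with $|y|\le2L$. So all these bounds hold simultaneously for every value of the entry in $[-L,L]$. Fix such a value for which $H$ lies in the support of $F$.

Write $G=(H-z)^{-1}$ and $R=1-G_{xx}$. At $z=z_1$ we have $R=(1+G^\circ_{xx})^{-1}$ and $G=G^\circ-RG^\circ xx^*G^\circ$. Hence, up to constant factors,
$$|R|\le\theta\Delta,\qquad |G_{ux}|\le\theta\sqrt p,\qquad |G_{vx}|\le\theta,\qquad |G_{vu}|\le\frac{\sqrt p}\Delta,\qquad |G_{uu}|\le\sqrt{p/s},\tag{5.8}$$
and
$$\operatorname{Im}G_{xx}\le\theta^2\Delta,\qquad \operatorname{Im}G_{uu}\le p/\Delta,\qquad \operatorname{Im}G_{vv}+\operatorname{Im}\operatorname{tr}G\le1/\Delta.$$

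Let $\mathcal C$ be the circle $|z-\lambda_a|=g/2$. For $z\in\mathcal C$ we have $|G(z)-G(z_1)|\le CL^8\operatorname{Im}G(z_1)$, as functions of $H$. By the Cauchy–Schwarz inequality, (5.8) therefore holds on $\mathcal C$ with an extra factor $CL^8$. Likewise $|\operatorname{tr}G(z)-\operatorname{tr}G(z_1)|\le CL^8/\Delta$.

*(b) Derivatives.* Put $\mathsf a=\theta\sqrt p$ and $\mathsf b=\sqrt{p/N}$. Call a function of the increment $y$ *tame* if its first three derivatives at $y=0$ are bounded by $L^C\mathsf a$, $L^C\mathsf b$ and $L^C\mathsf{ab}$ respectively. By (5.7), $\mathsf a^2\le\theta p\le2\mathsf b$. Hence a smooth function of tame functions is tame, provided its own derivatives of order at most three are bounded by $L^C$.

The perturbation of $H$ has rank two. The determinant and Woodbury identities give
$$D(y):=\frac{\det(H_y-z)}{\det(H-z)}=(1+yG_{ux})^2+y^2G_{uu}R,$$
$$(H_y-z)^{-1}_{vv}-G_{vv}=-\frac{2yG_{vu}G_{vx}(1+yG_{ux})+y^2G_{vu}^2R-y^2G_{vx}^2G_{uu}}{D(y)},$$
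where $H_y$ is the perturbed matrix. By (5.8), both $D$ and $\Delta(H_y-z)^{-1}_{vv}$ are tame, uniformly on $\mathcal C$.

For small $y$, denote the perturbed quantities by a superscript $y$. The residue theorem gives
$$\lambda_a^y=\lambda_a-\frac1{2\pi\mathrm i}\oint_{\mathcal C}\log D(y)\,dz,\qquad \langle v,\psi_a^y\rangle^2=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}(H_y-z)^{-1}_{vv}\,dz,$$
$$V^y=\frac{\Delta^2}{2\pi\mathrm i}\oint_{\mathcal C}\Big(\frac{\operatorname{tr}G(z)-\operatorname{tr}G(z_1)}{(z-\lambda_a^y)^2}-\frac{2\log D(y)}{(z-\lambda_a^y)^3}\Big)dz.$$
Thus $\lambda_a^y/\Delta$, $\langle v,\psi_a^y\rangle^2$ and $V^y$ are tame, and so is $F$.

*(c) Summation.* Let $\Omega$ be the event that these derivative bounds for $F$ hold at every value of the entry in $[-L,L]$. It has high probability and depends only on the other entries. On $\Omega$, expand $F$ to second order in the entry around $0$. The polynomial part has the same expectation for the original entry and for the Gaussian one. The remainder has expectation at most
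$$L^C\mathsf{ab}=L^C\theta p_iN^{-1/2}.$$
Values of the entry outside $[-L,L]$, and the complement of $\Omega$, contribute $O(N^{-D})$ for every $D$. Summing over $i$ and the $k$ columns, and using (5.7), we obtain
$$|\mathbb EF-\widetilde{\mathbb E}F|\le L^Ck\theta N^{-1/2}\le\frac{L^C}{\theta\sqrt N}\le L^C\mathfrak n^{-1/2}.\qquad∎$$

**5.3. Proof of Lemma 5.3.** By (4.3), for $|t|\le|t_a|$ the eigenvalue $\lambda_a(t)$ is $O_\prec(\Delta)$ and stays at distance at least $g/2$ from the others. We may therefore choose $\psi=\psi_a(t)$ smooth in $t$, with
$$\partial_t\psi=s\,G_\perp S_0\psi,\qquad G_\perp=\sum_{j\ne a}\frac{\psi_j(t)\psi_j(t)^*}{\lambda_j(t)-\lambda_a(t)}.$$
Let $G=(H(t)-\mathrm iL\Delta)^{-1}$. The spectral theorem gives $G_\perp=G+GWG$ with $\|W\|\le C(L\Delta)^2/g=CL^9\Delta$.

Let $G^{(\nu)}$ be the same resolvent with the sample $\nu$ removed, so that $G_{vx_\nu}=G^{(\nu)}_{vx_\nu}/(1+G^{(\nu)}_{x_\nu x_\nu})$. By Lemma 3.3 and (3.1), the denominator has modulus at least $1/(2|b_*|)$ with high probability. Therefore
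$$|Gv|\prec\frac1{\Delta\sqrt L},\qquad \sum_\nu|G_{vx_\nu}|^2\prec\frac s{\Delta^2L}.$$
By (3.13), both bounds hold simultaneously for $|t|\le t_0$.

The eigenvalue equation reads
$$(1+t)S\psi=\sum_\nu\langle x_\nu,\psi\rangle x_\nu-\lambda_a(t)\psi.$$
Together with (4.4) and (3.12), it implies $\sum_\nu\langle x_\nu,\psi\rangle^2\le Cs$. Inserting the equation and using the Cauchy–Schwarz inequality, we get
$$|\langle v,GS_0\psi\rangle|\prec\frac1{\Delta\sqrt L}.$$
Next, (4.2) gives $|GS_0\psi|\le|\mathsf G_tS_0\psi|\prec\mathfrak n^{-1/2}/\Delta$. Hence
$$|\langle v,GWGS_0\psi\rangle|\prec\frac{L^9\,\mathfrak n^{-1/2}}{\Delta\sqrt L}\le\frac1{\Delta\sqrt L}.$$
Thus $|\partial_t\langle v,\psi\rangle|\prec s/(\Delta\sqrt L)$. Integrating and using $s|t_a|\prec\Delta$ proves the lemma. ∎

## 6. Proofs of the corollaries

*Proof of Corollary 2.5.* Let $\operatorname{Im}m(E)>0$ and put $\pi_i=m\sigma_i/(1+m\sigma_i)$. The identities of Section 3.2 give $N^{-1}\sum|\pi_i|^2=1$ and $N^{-1}\sum\operatorname{Im}\pi_i=E\operatorname{Im}m$. Hence
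$$\operatorname{Re}\beta=\frac2N\sum_i(\operatorname{Im}\pi_i)^2\ge\frac2\phi(E\operatorname{Im}m)^2,\qquad \theta\ge\frac{E\operatorname{Im}m}{1+\phi^{1/2}}.$$
It follows that $\mathfrak n(E)\ge cN(E\operatorname{Im}m)^4$. On the set $\mathcal B=\{E>0:\mathfrak n(E)<N^\tau\}$, the density of $\varrho$ is therefore at most $CN^{(\tau-1)/4}/E$.

The identity $E=N^{-1}\sum\sigma_i|1+m\sigma_i|^{-2}$ implies $\operatorname{Im}m\le(\phi/(\sigma_ME))^{1/2}$. Thus $\varrho((0,\sigma_M/N^2))=O(1/N)$. By Markov's inequality, $\varrho((N\sigma_1,\infty))=O(1/N)$. Integrating the density over the remaining range gives
$$N\varrho(\mathcal B)=O(N^{3/4+\tau/4}\log N).$$
If $a\le K$ belongs to no admissible pair, then $\mathcal B$ contains $\{E>0:a-1<N\varrho((E,\infty))<a\}$. These sets are disjoint and each has mass $1/N$. ∎

*Proof of Corollary 2.6.* Let $f_0$ be the function $f$ for $\Sigma=I$. With $\vartheta=\vartheta_a$, put
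$$m_0=-\frac1{1+\phi^{1/2}e^{\mathrm i\vartheta}},\qquad E_0=f_0(m_0)=1+\phi+2\phi^{1/2}\cos\vartheta,\qquad y=\operatorname{Im}m_0.$$
Direct computation gives $y=\phi^{1/2}\sin\vartheta/E_0$ and $|f_0'(m_0)|=2E_0\sin\vartheta$. Moreover,
$$\mathfrak n_0:=Ny^2|f_0'(m_0)|=\frac{2M\sin^3\vartheta}{E_0},\qquad NE_0|1+m_0\sigma_i|^2=M|e^{\mathrm i\vartheta}-d_i|^2.\tag{6.1}$$
For $\vartheta\le\pi/2$, (2.1) gives $a\asymp K\vartheta^3\asymp\mathfrak n_0$. For $\vartheta\ge\pi/2$ we have $E_0\asymp(1-\phi^{1/2})^2+\phi^{1/2}(\pi-\vartheta)^2$, and (2.1) gives $K-a\asymp\mathfrak n_0$. Thus $\mathfrak n_0\asymp a\wedge(K-a)$.

We prove (i). Put $\delta=C_1(\ell+1)/\mathfrak n_0=O(K^{-\tau})$, with $C_1$ a large constant. The function $f_0'$ is rational of bounded degree, with only real zeros and poles. On the disc $|m-m_0|\le3\delta y$ we therefore have
$$f_0'(m)=f_0'(m_0)(1+O(\delta)),\qquad |f-f_0|+y|f'-f_0'|\le\frac{C\ell}{Ny}\le\frac C{C_1}\,\delta y|f_0'(m_0)|.$$
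Let $I$ be the interval $|E-E_0|\le\delta y|f_0'(m_0)|$. For $E\in I$, Rouché's theorem gives a solution of $f(m)=E$ in this disc. Hence
$$|m(E)-m_0|\le3\delta y,\qquad \mathfrak n(E)=\mathfrak n_0(1+O(\delta)),\qquad E=E_0(1+O(\delta)).\tag{6.2}$$
In particular each half of $I$ has $N\varrho$-mass at least $\delta\mathfrak n_0/4$.

Now apply (3.14) at $E_0$, both to $\Sigma$ and to the identity matrix. The imaginary parts of the two functions $\Psi$ differ by at most $\pi\ell$, and the second function has derivative $N(f_0-E_0)$. It follows that
$$|N\varrho((E_0,\infty))-a|\le\ell+C\delta^2\mathfrak n_0<\delta\mathfrak n_0/4.$$
So some $E\in I$ satisfies $N\varrho((E,\infty))=a$, and $(a,E)$ is admissible with exponent $\tau/(2C_0)$.

Since $|1+m_0\sigma_i|\ge\sigma_iy$, (6.1) and (6.2) give
$$\langle w,\Gamma(E)w\rangle=(1+O(\delta))\sum_i\frac{\sigma_iw_i^2}{M|e^{\mathrm i\vartheta}-d_i|^2}.$$
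Theorem 2.2 now proves (i).

For (ii), the indices $K^\tau\le a\le K-K^\tau$ are covered by (i) with $\tau/2$ in place of $\tau$. If $a\le K^\tau$, then $a\le K^{1-\tau}\alpha_+^3$, so (1.3) applies. In this range $\vartheta_a^2\le C(a/K)^{2/3}=o(\alpha_+^2)$, while $|d_i|\le2(d_i-1)^2/\alpha_+^2$. Hence, uniformly in $i$,
$$|e^{\mathrm i\vartheta_a}-d_i|^2=(d_i-1)^2+4d_i\sin^2(\vartheta_a/2)=(1+o(1))(d_i-1)^2.$$
The two normalizations agree asymptotically, which proves (ii). ∎

## References

[1] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[2] L. Benigni, Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble, *Ann. Inst. H. Poincaré Probab. Statist.* 56 (2020).

[3] A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin, On the principal components of sample covariance matrices, *Probab. Theory Related Fields* 164 (2016); arXiv:1404.0788.

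[4] P. Bourgade and H.-T. Yau, The eigenvector moment flow and local quantum unique ergodicity, *Comm. Math. Phys.* 350 (2017).

[5] G. Cipolloni, L. Erdős and J. Henheik, Eigenstate thermalisation at the edge for Wigner matrices, arXiv:2309.05488.

[6] G. Cipolloni, L. Erdős and D. Schröder, Eigenstate thermalization hypothesis for Wigner matrices, *Comm. Math. Phys.* 388 (2021).

[7] X. Ding, Y. Li and F. Yang, Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices, arXiv:2404.14751.

[8] A. Knowles and J. Yin, Anisotropic local laws for random matrices, *Probab. Theory Related Fields* 169 (2017).

[9] O. Ledoit and S. Péché, Eigenvectors of some large sample covariance matrix ensembles, *Probab. Theory Related Fields* 151 (2011).

[10] Z. Lin and G. Pan, Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators, arXiv:2404.18173.

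[11] R. Ma and T. Misiakiewicz, The anisotropic local law for sample covariance matrices under quadratic-form concentration, arXiv:2609.09440.

[12] V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, *Mat. Sb.* 72 (1967).

[13] H. Nguyen, T. Tao and V. Vu, Random matrices: tail bounds for gaps between eigenvalues, *Probab. Theory Related Fields* 167 (2017).

[14] A. Nykyforchyn, Eigenstate thermalization hypothesis for sample covariance matrices with general covariance, arXiv:2612.09201.

[15] J. W. Silverstein and S.-I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, *J. Multivariate Anal.* 54 (1995).

[16] T. Tao and V. Vu, Random matrices: universal properties of eigenvectors, *Random Matrices Theory Appl.* 1 (2012).

[17] P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, *Electron. Commun. Probab.* 24 (2019).
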